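# QUART: Polynomial-Time Adversarially Robust Unsupervised Domain Adaptation from a Linearly Separable Source

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarially robust unsupervised domain adaptation (UDA), a learner receives labeled source data and unlabeled target data, and must withstand attacks on the target. Existing bounds lead to nonconvex objectives and leave open whether the problem can be solved efficiently, even for linear models. We give a polynomial-time algorithm for binary classification. Suppose that, at finite bit precision, one halfspace labels the source correctly and is robustly correct on the target under $\ell_p$ attacks, with $p$ a fixed rational or $\infty$. Our algorithm returns a degree-five polynomial threshold function. Its adversarial target loss, **at the full attack radius**, is at most $\epsilon$ plus the smaller of two clean divergences: total variation, and the $\mathcal H\Delta\mathcal H$-divergence of degree-five threshold functions. The distributions are otherwise arbitrary, and the halfspace need not be robust at any source point. We also show that both samples are computationally necessary. Under a subexponential Learning with Errors (LWE) assumption, efficient learners that use only source data, or only target data pseudo-labeled by a given teacher, can be forced to loss $1/2-o(1)$ on domains at total variation distance $o(1)$.

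## 1 Introduction

Models are often deployed in a domain for which no labels exist and in which inputs may be manipulated. Wang et al. (2024) formalized this as adversarially robust UDA. They bounded the adversarial target loss using a worst-case domain divergence, and turned the bound into the defense DART. In their experiments, using both domains beats adversarial training on the source alone or on the pseudo-labeled target alone.

Their theory leaves two questions open. Is there an efficient algorithm that provably finds a robust target classifier? And why should it need both domains? Statistics does not answer the second question: for halfspaces on domains close in total variation, either baseline succeeds if its objective is minimized exactly.

The first question is nontrivial even when a single halfspace is perfect on both domains. Standard UDA is then a linear program, and robust learning from true target labels is a convex program. But the two do not compose. The first leaves a few wrong pseudo-labels, which can make the second infeasible, and learning halfspaces with such errors is hard in general.

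We answer both questions for binary linear classification. Our contributions are the following.

1. **A polynomial-time guarantee.** Suppose one halfspace of finite precision is correct on the source and robustly correct on the target. We obtain adversarial target loss at most a clean domain divergence plus $\epsilon$, with no loss of radius. The running time is polylogarithmic in the inverse margin.

2. **An imperfect target.** Target labels may be arbitrary, at the cost of the halfspace's clean target loss. A target mass $\eta$ may also violate a margin of $1+\nu$ times the radius, at an additional cost of $16\eta/\nu$. The result covers linear heads on fixed features, for any threat model with a semidefinite Lipschitz certificate.

3. **A new defense.** QUintic Adversarially Robust Training (QUART) solves semidefinite programs. It splits a certificate of robustness into a part checked on source labels and a part checked on unlabeled target inputs. It generates no pseudo-labels or adversarial examples.

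4. **Hardness of the alternatives.** Under subexponential LWE, no efficient source-only or pseudo-label-only learner has such a guarantee. Nor can our source assumption be relaxed to small error, or our degree-five transfer condition to its linear counterpart.

### 1.1 Related Work

**UDA.** Ben-David et al. (2010) control standard target loss by the $\mathcal H\Delta\mathcal H$-divergence. We use a localized form, the modulus of transfer of Hanneke and Kpotufe (2024). One could try to discard unreliable pseudo-labels. However, distribution-free learning of halfspaces with such abstentions is at least as hard as learning intersections of halfspaces (Kalai and Kanade, 2021; Klivans et al., 2026). QUART avoids this task.

**Adversarial Robustness.** With labels, VC classes are robustly learnable at the standard rates, without a running-time guarantee (Montasser, 2026; Hanneke and Shaeiri, 2026). The closest algorithmic work is Montasser et al. (2020). They efficiently learn robust halfspaces from correct or randomly flipped labels of the test distribution. For arbitrary label errors, the algorithms of Diakonikolas et al. (2020) give up part of the radius and take time exponential in the inverse margin.

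**Adversarial Robustness in UDA.** Wang et al. (2024), Deng et al. (2023) and Yang et al. (2025) prove statistical bounds. Attias et al. (2022) analyze robust learning on pseudo-labels, using an agnostic robust learner as a subroutine. To our knowledge, no earlier work gives a distribution-free polynomial-time guarantee of our kind.

**Techniques.** Keeping unlabeled points outside the margin is the idea of the semi-supervised SVM (Bennett and Demiriz, 1999). We use moment relaxations with matrix constraints (Lasserre, 2001; Henrion and Lasserre, 2006). The new ingredient is identity (3) and its use across two distributions. Our lower bounds combine polynomial lifting from the hardness of agnostic halfspace learning (Daniely, 2016; Tiegel, 2023) with a fragile coordinate that reveals the label (Bubeck et al., 2019; Degwekar et al., 2019).

## 2 Problem Setup and Preliminaries

**UDA setup.** The source $\mathcal D_S$ and target $\mathcal D_T$ are distributions on $\mathcal X\times\{\pm1\}$, with input marginals $P$ and $Q$. The learner draws labeled examples from $\mathcal D_S$ and unlabeled examples from $Q$. Fix a feature map $g:\mathcal X\to\mathbb R^d$. Let $\mathcal H_k$ consist of the signs of polynomials of degree at most $k$ in $g(x)$, with $\operatorname{sign}(0)=1$.

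**Robustness setup.** An attacker may replace $x$ by any $z\in\mathcal B(x)$. Write
$$L(h;\mathcal D)=\Pr_{\mathcal D}[h(x)\ne y],\qquad L_{\rm adv}(h;\mathcal D)=\Pr_{\mathcal D}[\exists z\in\mathcal B(x):h(z)\ne y].$$

**Definition 2.1 (Admissible heads).** Let $M(w,\xi)$ be a symmetric matrix whose entries are affine in $(w,\xi)$ with rational coefficients. The set $W=\{w\in\mathbb R^d:\exists\xi,\ M(w,\xi)\succeq0\}$ is *admissible* if
$$|\langle w,g(z)-g(x)\rangle|\le1\quad\text{for all }w\in W,\ x\in\mathcal X,\ z\in\mathcal B(x).$$

The main example is the $\ell_p$ attack of radius $\alpha$. Take $g(x)=(x,1)$ and $W=\{(v,v_0):\alpha\|v\|_{p^*}\le1\}$, where $p^*$ is the dual exponent. For $p=\infty$, the matrix $M$ is diagonal with entries $\xi_i\pm\alpha v_i$ and $1-\sum_i\xi_i$. Every fixed rational $p\ge1$ also has a polynomial-size representation, with bounded auxiliary variables and a strictly feasible point at $v=0$ (Ben-Tal and Nemirovski, 2001).

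**Precision.** As in linear programming, running times depend on a bit bound $b$. We assume that $M$, each sampled feature vector and the parameter $\nu$ below are rational and have at most $b$ bits. We also assume $M(0,\xi_0)\succeq2^{-b}I$ for some $\|\xi_0\|\le2^b$.

A head $w^*$ is *source-consistent* if $M(w^*,\xi^*)\succeq0$ for some $\xi^*$ with $\|(w^*,\xi^*)\|\le2^b$, and
$$y\langle w^*,g(x)\rangle\ge2^{-b}\quad\text{almost surely under }\mathcal D_S.$$
We write $h^*(x)=\operatorname{sign}\langle w^*,g(x)\rangle$. An attack may change the score by $1$, so this condition asks for no robustness on the source.

### 2.1 Standard UDA Theory

**Definition 2.2 (Modulus of transfer).**
$$\omega_k(\tau)=\sup\{Q(f\ne h^*):f\in\mathcal H_k,\ P(f\ne h^*)\le\tau\}.$$

This measures how well ordinary accuracy transfers within $\mathcal H_k$. No perturbations enter it. Recall that
$$d_{\mathcal H\Delta\mathcal H}(P,Q)=2\sup_{f,f'\in\mathcal H}|P(f\ne f')-Q(f\ne f')|.$$
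Since $h^*\in\mathcal H_k$,
$$\omega_k(\tau)\le\tau+\tfrac12d_{\mathcal H_k\Delta\mathcal H_k}(P,Q).\tag{1}$$

We say that $P$ *$(C,\Delta)$-covers* $Q$ if $Q(E)\le CP(E)+\Delta$ for every measurable $E$. This allows a density ratio of $C$ together with an arbitrary target component of mass $\Delta$. It always holds with $C=1$ and $\Delta=\mathrm{TV}(P,Q)$.

## 3 Efficient Adversarially Robust UDA

We now state the main result. Its proof is in Appendix A.

**Theorem 3.1.** Let $W$ be admissible, with the precision conventions above. Given $M$, $b$, $\nu\in(0,1]$ and $\tau,\epsilon,\delta\in(0,1/2)$, QUART draws
$$O\!\left(\frac{d^5\log(1/\tau)+\log(1/\delta)}{\tau}\right)\quad\text{and}\quad O\!\left(\frac{(d^5+\log(1/\delta))\log(1/\delta)}{\epsilon^2}\right)$$
labeled source and unlabeled target examples, respectively. It runs in time $\mathrm{poly}(d,b,1/\tau,1/\epsilon,\log(1/\delta))$.

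Let $w^*$ be any source-consistent head, and put $\eta=Q(|\langle w^*,g(x)\rangle|<1+\nu)$. With probability at least $1-\delta$, QUART outputs $h\in\mathcal H_5$ with
$$L_{\rm adv}(h;\mathcal D_T)\le\underbrace{L(h^*;\mathcal D_T)}_{\text{Ideal clean loss}}+\underbrace{2\omega_5(\tau)}_{\text{Clean transfer}}+\underbrace{16\eta/\nu}_{\text{Margin violations}}+\epsilon.\tag{2}$$
If $P$ $(C,\Delta)$-covers $Q$, the term $2\omega_5(\tau)$ may be replaced by $\Delta+2C\tau$.

When $\eta=0$, we can take $\nu$ exponentially small. This gives the result at the full radius.

**Corollary 3.2.** Consider $\ell_p$ attacks of radius $\alpha$, with $p\ge1$ a fixed rational or $\infty$. Suppose that the inputs and $\alpha$ have at most $b$ bits. Suppose some $(v,v_0)$ with $\alpha\|v\|_{p^*}=1$ and $|v_0|\le2^b$ satisfies, almost surely,
$$y(\langle v,x\rangle+v_0)\ge2^{-b}\ \text{ on }\mathcal D_S,\qquad y(\langle v,x\rangle+v_0)\ge1+2^{-b}\ \text{ on }\mathcal D_T.$$
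Then in time $\mathrm{poly}(d,b,1/\epsilon,\log(1/\delta))$, with probability at least $1-\delta$, QUART finds $h$ with
$$L_{\rm adv}(h;\mathcal D_T)\le\min\{\mathrm{TV}(P,Q),\ d_{\mathcal H_5\Delta\mathcal H_5}(P,Q)\}+\epsilon.$$

*Proof.* Apply Theorem 3.1 with $\nu=2^{-b}$, $\tau=\epsilon/4$, accuracy $\epsilon/2$ and bit bound $\mathrm{poly}(d,b)$. Use (1) or $(1,\mathrm{TV})$-coverage. ∎

The two margin conditions say that the halfspace is correct on the source and robustly correct on the target, up to $2^{-b}$. Linear dependence on total variation is unavoidable. A target atom of mass $\Delta$ far from the affine span of the source can carry either label, which forces expected loss $\Delta/2$.

The bound of Wang et al. (2024) holds uniformly over a class, and pays for this with the divergence from a worst-case perturbed target. For halfspaces, that divergence can be maximal even when $P=Q$. For example, if the data lie on a hyperplane, the attack can move every target point off it. Bound (2) concerns the output of one algorithm, and its transfer term is at most $2\tau$ whenever $P=Q$.

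## 4 Quintic Adversarially Robust Training: a polynomial-time defense

**Splitting the certificate.** Let $t$ be the label times the score of the ideal head. Source labels give the constraint $t\ge0$. Unlabeled target inputs give $|t|>1$. At a point typical of both domains, these imply $t>1$, which is robustness. The difficulty is that the target constraint is nonconvex.

Define
$$\psi(t)=t^5+2t,\qquad S(t)=t(t-1)^2(t-2)^2,\qquad T(t)=(t^2-1)(t^2-3t+3).$$
Expanding gives $S=t^5-6t^4+13t^3-12t^2+4t$ and $T=t^4-3t^3+2t^2+3t-3$. Hence
$$\boxed{\ \psi(t-1)=S(t)+T(t).\ }\tag{3}$$
Here $S(t)\ge0$ for $t\ge0$, and $T(t)>0$ for $|t|>1$. The polynomial $\psi$ is odd, so it can serve as a common score for both labels. Its derivative is a sum of squares, which will make it monotone even in a relaxation. Because (3) is additive, the source and target constraints can be imposed on different samples.

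**QUART's optimization formulation.** Treat $\theta=(w,\xi)$ as formal variables, and write $t_x=\langle w,g(x)\rangle$. Let $m(\theta)$ be the vector of monomials of degree at most two. The unknown is a linear functional $\Lambda$ on polynomials in $\theta$ of degree at most five, specified by its values on monomials. It acts entrywise on vectors and matrices.

Given a source sample $\mathcal Z_S$, a target batch $x_1,\dots,x_n$ and an integer $j$, program $\Pi_j$ asks for $\Lambda$ and numbers $s_{i,\sigma}$, with $\sigma\in\{\pm1\}$, such that
$$\Lambda\big[\operatorname{diag}(1,M(\theta))\otimes m(\theta)m(\theta)^\top\big]\succ0,\tag{C1}$$
$$\sigma y\,\Lambda[S(\sigma t_x)]>0\quad\text{for all }(x,y)\in\mathcal Z_S\text{ and }\sigma,\tag{C2}$$
$$s_{i,\sigma}>\max\{0,\ \nu\Lambda[1]-\Lambda[T(\sigma t_{x_i})]\}\ \text{ for all }i,\sigma,\qquad\sum_{i,\sigma}s_{i,\sigma}<(8j+\nu)\Lambda[1].\tag{C3}$$
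This is a semidefinite feasibility problem of polynomial size. Call $x$ *stable* for $\Lambda$ if $\Lambda[T(t_x)]>0$ and $\Lambda[T(-t_x)]>0$.

**Algorithm 1 (QUART).**

1. Draw $\mathcal Z_S$ of the size in Theorem 3.1. Draw $\lceil\log_2(3/\delta)\rceil$ independent target batches, each of size $n=\Theta((d^5+\log(1/\delta))/\epsilon^2)$.
2. For each batch, run the solver of Lemma A.2 on $\Pi_0,\Pi_1,\dots,\Pi_n$. Keep the first solution found.
3. Among the solutions kept, choose the $\Lambda$ with the fewest unstable points in its own batch.
4. Return $h(z)=\operatorname{sign}\Lambda[\psi(t_z)]$.

## 5 Hardness of the Baselines

We use a subexponential form of the LWE assumption (Regev, 2009).

**Assumption 5.1.** There exist $\beta\in(1/2,1)$, powers of two $8\le q(N)\le\mathrm{poly}(N)$, and noise distributions $\chi_N$ on the integers in $[-q/8,q/8]$ with the following property. For uniform $s\in\mathbb Z_q^N$, every algorithm running in time $2^{N^\beta}$ has advantage $o(1)$ in distinguishing uniform samples from samples $(a,\langle a,s\rangle+e\bmod q)$, where $a$ is uniform and $e\sim\chi_N$.

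In this section $g(x)=(x,1)$, and attacks have $\ell_p$ radius $1$, for any $p\in[1,\infty]$. An *efficient* learner runs in time $\mathrm{poly}(d)$ and may output any circuit. An instance is *jointly realizable* if one halfspace has zero source loss and zero adversarial target loss at radius $1+\nu$.

**Theorem 5.2.** Under Assumption 5.1, fix $0<c<2-1/\beta$ and let $\Delta=2^{-(\log d)^c}$. For an infinite sequence of dimensions $d$, some $\nu\ge d^{-O(1)}$, and each scenario below, there is a random instance with $\mathrm{poly}(d)$-bit inputs on which every efficient learner has
$$\mathbb E\,L_{\rm adv}(h;\mathcal D_T)\ge\tfrac12-o(1).$$

1. **Source only.** The instance is jointly realizable and $\mathrm{TV}(P,Q)\le\Delta$. The learner sees only source data.
2. **Pseudo-labels only.** The instance is jointly realizable and $\mathrm{TV}(P,Q)\le\Delta$. The learner sees target inputs and a given halfspace teacher, which has zero source loss and target loss at most $\Delta$.
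3. **Linear transfer only.** The instance is jointly realizable and $\omega_1(1/25)\le\Delta$. The learner sees both samples.
4. **Approximate source consistency.** The marginals are equal and the source is linearly separable. Some halfspace has source loss at most $\Delta$ and zero adversarial target loss at radius $1+\nu$. The learner sees both samples.
5. **Margin violations.** We have $\mathcal D_S=\mathcal D_T$, and some source-consistent head has $\eta\le\Delta$. The learner sees both samples.

In every scenario, a computationally unbounded learner with the same access achieves loss $o(1)$ from $\mathrm{poly}(d)$ examples.

The proof is in Appendix B.

**Comparison with the baselines.** Given both samples, QUART solves the instances of scenarios 1 and 2 with loss $\Delta+\epsilon$, for every $p$ covered by Corollary 3.2. Thus combining the domains gives a computational advantage, even where each baseline has enough information.

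**Ablations.** In scenario 3, every halfspace with 4% source error has vanishing target error, so standard UDA is easy. Yet $\omega_1$ cannot replace $\omega_5$ in (2). Scenario 4 rules out replacing source consistency by an additive constant multiple of $L(h^*;\mathcal D_S)$. Scenario 5 rules out replacing the factor $16/\nu$ by $2^{(\log(1/\nu))^{c'}}$ for any $c'<2-1/\beta$.

## 6 Conclusion

When one halfspace is correct on the source and robust on the target, robust UDA can be solved in polynomial time at the full radius, with loss governed by a clean degree-five divergence. Under subexponential LWE, neither of the two standard baselines can achieve this efficiently.

QUART is not designed for practical dimensions, since it uses on the order of $d^5$ examples. We leave open multiclass prediction at the full radius and whether degrees two to four suffice. We also leave open whether a small two-sided divergence $d_{\mathcal H_1\Delta\mathcal H_1}$ suffices, since scenario 3 concerns only the modulus $\omega_1$.

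# Supplementary Material

## A Proof of Theorem 3.1

We first show that the two halves of (3) certify robustness, although $\Lambda$ need not be an expectation.

**Lemma A.1.** Suppose $\Lambda$ satisfies (C1), and let $y\in\{\pm1\}$. If $\Lambda[S(yt_x)]\ge0$ and $\Lambda[T(yt_x)]>0$, then $y\Lambda[\psi(t_z)]>0$ for every $z\in\mathcal B(x)$.

*Proof.* Let $r(\theta)$ be a nonzero polynomial of degree at most two. By (C1), $\Lambda[r^2]>0$ and $\Lambda[r^2M(\theta)]\succ0$. Put
$$(w_r,\xi_r)=\Lambda[r^2\theta]/\Lambda[r^2].$$
Since $M$ is affine, $M(w_r,\xi_r)\succ0$, so $w_r\in W$. Consequently, every affine function $\ell(w)$ that is nonnegative on $W$ satisfies
$$\Lambda[\ell r^2]=\Lambda[r^2]\,\ell(w_r)\ge0.\tag{4}$$

Fix $z\in\mathcal B(x)$. Put $u=yt_x-1$ and $\ell=1+y(t_z-t_x)$. Admissibility says that $\ell\ge0$ on $W$. Since $u+\ell=yt_z$, we have the polynomial identity
$$\psi(yt_z)=\psi(u)+2\ell+5\int_0^1\ell\cdot\big((u+\lambda\ell)^2\big)^2\,d\lambda.$$
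Apply $\Lambda$, which commutes with the integral by linearity. The last two terms are nonnegative by (4). Oddness of $\psi$ and (3) now give
$$y\Lambda[\psi(t_z)]\ge\Lambda[\psi(yt_x-1)]=\Lambda[S(yt_x)]+\Lambda[T(yt_x)]>0.\qquad∎$$

Next we show that the programs can be solved exactly. Call a batch point *exceptional* if $|\langle w^*,g(x_i)\rangle|<1+\nu$, and let $j^*$ count these points.

**Lemma A.2.** There is a solver, running in time $\mathrm{poly}(d,b,n,|\mathcal Z_S|)$, that returns either an exact solution of $\Pi_j$ or nothing. It returns a solution whenever $j^*\le j\le n$.

*Proof.* Let $\theta_1=(1-\nu/20)(w^*,\xi^*)+(\nu/20)(0,\xi_0)$. Then $M(\theta_1)\succeq(\nu/20)2^{-b}I$. At $\theta_1$, every source example has $yt_x\ge2^{-b-1}$, and every nonexceptional batch point has $|t_x|\ge1+0.9\nu$.

Round $\theta_1$ to a rational vector $\theta_2$ with polynomially many bits, and take a sufficiently small $\rho=2^{-\mathrm{poly}(d,b)}$. At every point of the grid $\theta_2+\rho\{-1,0,1\}^{\dim\theta}$, we then have:

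- $M\succ0$;
- $yt_x>0$ for every source example;
- $|t_x|\ge1+0.8\nu$ for every nonexceptional batch point.

Let $\Lambda_0$ be the average over this grid. We check that it is feasible.

No nonzero polynomial of degree at most two vanishes on the whole grid. Together with $M\succ0$, this gives (C1).

For a source example,
$$\sigma yS(\sigma t_x)=yt_x(\sigma t_x-1)^2(\sigma t_x-2)^2\ge0$$
on the grid. Since $g(x)\ne0$, the score $t_x$ takes at least three values there. The inequality is therefore strict somewhere, which gives (C2).

For (C3), note that $t^2-3t+3\ge3/4$. Thus $T(t)\ge\frac34(t^2-1)\ge0$ for $|t|\ge1$, and $T(t)\ge\nu$ for $|t|\ge1+0.8\nu$. For $|t|\le1$, both $T(t)$ and $T(-t)$ are nonpositive, and
$$T(t)+T(-t)=2(t^2-1)(t^2+3)\ge-6.$$
Hence $\sum_\sigma\max\{0,\nu-T(\sigma t)\}$ is at most $8$ for every $t$, and is zero when $|t|\ge1+0.8\nu$. Set
$$s_{i,\sigma}=\max\{0,\nu-\Lambda_0[T(\sigma t_{x_i})]\}+\frac{\nu}{4n}.$$
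By Jensen's inequality, these numbers sum to at most $8j^*+\nu/2$. This gives (C3).

The grid distribution is a product distribution, so this solution is rational with polynomially many bits. Each strict inequality therefore holds with slack $2^{-\mathrm{poly}}$. For (C1), this follows by bounding the determinant from below and the other eigenvalues from above.

Tighten every inequality to a closed one by a sufficiently small $2^{-\mathrm{poly}}$, and intersect with a ball of radius $2^{\mathrm{poly}}$. For $j\ge j^*$, the resulting convex set contains a ball of radius $2^{-\mathrm{poly}}$. All these bounds depend only on the input sizes. Exact separation takes polynomial time, using symmetric Gaussian elimination for (C1). The ellipsoid method therefore finds a point of the set in polynomial time (Grötschel et al., 1988, Chapter 3). The solver stops after that time. ∎

*Proof of Theorem 3.1.* The running time follows from Lemma A.2. The class $\mathcal H_5$ has VC dimension at most $\binom{d+5}{5}$. Each stable set is defined by two polynomial inequalities of degree at most four in $g(x)$, so the stable sets also have VC dimension $O(d^5)$.

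Each of the following events has probability at least $1-\delta/3$.

1. Every $f\in\mathcal H_5$ consistent with $\mathcal Z_S$ has $P(f\ne h^*)\le\tau$. This is the realizable VC bound.
2. For every batch and every $\Lambda$, the fraction of unstable points is within $\epsilon/2$ of their $Q$-probability. This is VC uniform convergence with a union bound over batches.
3. Some batch has $j^*\le2\eta n$. By Markov's inequality, each batch independently has this property with probability at least $1/2$. If $\eta=0$, it holds almost surely.

Assume all three. On the batch from event 3, the algorithm finds a solution with $j\le2\eta n$. Every unstable batch point contributes more than $\nu\Lambda[1]$ to the sum in (C3). Hence there are fewer than $8j/\nu+1$ such points. The selected solution has no more in its own batch. Since $n\ge2/\epsilon$, event 2 gives
$$Q(x\text{ is unstable})\le16\eta/\nu+\epsilon.\tag{5}$$

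For the selected $\Lambda$, define
$$f_\sigma(x)=\operatorname{sign}\big(\sigma\Lambda[S(\sigma t_x)]\big),\qquad E=\{f_+\ne h^*\}\cup\{f_-\ne h^*\}.$$
Both classifiers belong to $\mathcal H_5$, and (C2) makes them consistent with $\mathcal Z_S$. Event 1 gives $P(E)\le2\tau$ and $Q(E)\le2\omega_5(\tau)$. Under $(C,\Delta)$-coverage, we also have $Q(E)\le\Delta+2C\tau$.

Let $x\notin E$ be stable, and put $y=h^*(x)$. From $f_y(x)=y$ we obtain $\Lambda[S(yt_x)]\ge0$. Stability gives $\Lambda[T(yt_x)]>0$. By Lemma A.1, $h$ equals $h^*(x)$ throughout $\mathcal B(x)$.

An adversarial error therefore requires that $h^*$ mislabels $x$, that $x\in E$, or that $x$ is unstable. Adding these probabilities and using (5) proves the theorem. ∎

## B Proof of Theorem 5.2

### B.1 Parameters

Choose a rational $\kappa\in(1/2,\beta)$ with $c<2-1/\kappa$. For large $N$, put
$$k=\lceil N^\kappa\rceil,\qquad l=\log_2q,\qquad D=(4k+3)l,\qquad\mu=e^{-k^2/(4N)}.$$
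An *encryption* of $y\in\{\pm1\}$ under $s$ is $\mathbf c=(a,c_0)$, where
$$c_0=\langle a,s\rangle+e+(q/2)\mathbb 1[y=-1]\bmod q.$$
View $\mathbf c$ as $(N+1)l$ bits with values $\pm1$. Let $\phi(\mathbf c)\in\{\pm1\}^{d-1}$ list all multilinear monomials of degree at most $D$ in these bits. This defines $d$, and
$$N^{\Omega(k)}\le\big(N/(4k+3)\big)^D\le d\le2^{O(k\log^2N)}.$$

Choose an integer $\Gamma$ between $\mu^{-1}(24N)^{4k+3}$ and twice that value. Put $R=32d\Gamma$ and $\nu=1/(4\Gamma)$. Then $\Gamma\le\mathrm{poly}(d)$. For large $N$, every fixed polynomial in $d$ is below $2^{N^\beta}$. Also $17\sqrt\mu\le\Delta$, because $2\kappa-1>\kappa c$.

### B.2 Low-degree decryption with flagged errors

**Lemma B.1.** For large $N$ and every $s$, there are polynomials $F,G$ of degree at most $D$ in the bits of $\mathbf c$ such that:

1. $F$ depends only on $a$, takes nonnegative integer values, and has $\mathbb E_aF^2\le\mu$.
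2. $|G|\le\mu\Gamma$ on all strings, and $|G|\ge1$ on all encryptions.
3. If $\mathbf c$ encrypts $y$ and $F(\mathbf c)=0$, then $yG(\mathbf c)\ge1$.

*Proof.* Let $X_i=(a_is_i\bmod q)/q$. These variables are independent and lie in $[0,1]$. Put
$$\bar X=\mathbb E\sum_iX_i,\qquad Z=\sum_iX_i-\bar X,\qquad U=\sum_iX_i-c_0/q.$$
Each summand depends on at most $l$ bits, so $U$ has degree at most $l$.

*Construction of $G$.* On an encryption of $y$, we have $U\equiv-e/q-\mathbb 1[y=-1]/2\pmod1$. Thus $\cos(2\pi U)$ has sign $y$, and $U$ is at distance at least $1/8$ from every zero of this cosine.

The interval $I=[\bar X-k-1,\bar X+k]$ contains at most $4k+3$ such zeros. Let $G=\pm\prod_r8(U-r)$, where $r$ ranges over them. Choose the sign so that $G$ and the cosine have the same sign on $I$. Since $|U-r|\le3N$ on every string, property 2 holds. If $|Z|\le k$, then $U\in I$ and $yG\ge1$.

*Construction of $F$.* It remains to find $F$ that has property 1 and is positive whenever $|Z|>k$.

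For $\sigma\in\{\pm1\}$, a random *test* chooses a uniform index $i$ and a uniform threshold in $[0,1]$. It passes on $a$ if the threshold is below $(1+\sigma(X_i-\mathbb EX_i))/2$. A *term* is the product of the indicators of $k$ independent tests. It has degree at most $kl$, and for fixed $a$ it equals $1$ with probability $2^{-k}(1+\sigma Z/N)^k$.

Let $F_\sigma$ be the sum of $K=\lceil2^k(1+k/N)^{-k}Nl\rceil$ independent terms, and let $F=F_++F_-$. For fixed $a$, the variable $F_\sigma(a)$ is binomial with mean
$$\lambda_\sigma(a)=K2^{-k}(1+\sigma Z/N)^k.$$
If $\sigma Z>k$, this mean is at least $Nl$, so $F(a)=0$ has probability at most $e^{-Nl}$. There are $2^{Nl}$ values of $a$. Hence, with probability $1-o(1)$, $F$ is positive at every $a$ with $|Z|>k$.

Next, $1+k/N\ge e^{k/(2N)}$ gives
$$\lambda_\sigma(a)\le2Nl\,e^{-k^2/(2N)}e^{\sigma kZ/N}.$$
Hoeffding's lemma says $\mathbb Ee^{uZ}\le e^{u^2N/8}$. Therefore
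$$\mathbb E_a\lambda_\sigma\le2Nl\,e^{-3k^2/(8N)},\qquad\mathbb E_a\lambda_\sigma^2\le4N^2l^2e^{-k^2/(2N)}.$$
Averaged over the tests,
$$\mathbb E\,\mathbb E_aF^2\le2\sum_\sigma\mathbb E_a(\lambda_\sigma+\lambda_\sigma^2)=o(\mu).$$
By Markov's inequality, some choice of tests satisfies both requirements. ∎

In particular, $\Pr[F\ne0]\le\mu$.

### B.3 The instances

Draw $s$ uniformly, conditioned on having more than $2D$ odd entries. This condition has probability $1-o(1)$, since $D=o(N)$. For uniform $y$ and a random encryption $\mathbf c$ of $y$, let
$$x=(y,R\phi(\mathbf c))\in\mathbb R^d.$$
Denote the law of $(x,y)$ by $\mathcal E$, and its conditioning on $F=0$ by $\mathcal E_0$.

Let $u_F,u_G$ be the coefficient vectors of $F,G$. Put $u_1=u_G/(2\Gamma)$ and $u_3=u_1+3u_F$. By Parseval's identity,
$$\|u_G\|_2\le\mu\Gamma,\qquad\|u_1\|_2,\ \|u_3\|_2\le4\sqrt\mu.$$
Define $w_1=(1,u_1/R)$, $w_2=(0,u_G)$ and $w_3=(1,u_3/R)$. Their scores are
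$$\langle w_1,x\rangle=y+\frac G{2\Gamma},\qquad\langle w_2,x\rangle=RG,\qquad\langle w_3,x\rangle=y+\frac G{2\Gamma}+3F.$$

Say that $w$ *has margin* at $x$ if $|\langle w,x\rangle|>(1+\nu)\|w\|_1$. Its halfspace is then constant on every $\ell_p$ ball of radius $1+\nu$ around $x$. For $i=1,3$,
$$(1+\nu)\|w_i\|_1\le\Big(1+\frac1{4\Gamma}\Big)\Big(1+\frac1{8\Gamma}\Big)<1+\frac1{2\Gamma}.$$
Also $\|w_2\|_1\le R/32$. Lemma B.1 now gives the following on the support of $\mathcal E$.

- The vector $w_1$ always predicts $y$, and has margin when $F=0$.
- The vector $w_2$ always has margin, and predicts $y$ when $F=0$.
- The vector $w_3$ always has margin, and predicts $y$ when $F=0$. Indeed, its score is at least $3/2$ when $F\ge1$.

Let $\mathcal E[w]$ be $\mathcal E$ relabeled by $\operatorname{sign}\langle w,x\rangle$. The instances are as follows, with each head normalized in the dual norm.

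| Scenario | Source | Target | Ideal head |
|---|---|---|---|
| 1 | $\mathcal E$ | $\mathcal E_0$ | $w_1$ |
| 2 | $\mathcal E_0$ | $\mathcal E[w_2]$ | $w_2$ |
| 3 | defined below | $\mathcal E[w_3]$ | $w_3$ |
| 4 | $\mathcal E$ | $\mathcal E[w_2]$ | $w_2$ |
| 5 | $\mathcal E$ | $\mathcal E$ | $w_1$ |

The teacher in scenario 2 is $\operatorname{sign}(x_1)$. The promises of scenarios 1, 2, 4 and 5 follow from the three facts above. In all five scenarios, $\mathcal D_T$ is within total variation $\mu$ of $\mathcal E$.

**The source in scenario 3.** Choose a power of two $\rho\in[\mu^{1/4},2\mu^{1/4}]$. Draw $y$ uniformly. Independently draw $\zeta\in\{\pm1\}^{d-1}$ uniformly, conditioned on $|\langle u_3,\zeta\rangle|\le\rho/2$. Output $(y,R\zeta/\rho)$ with label $y$.

On this source $y\langle w_3,x\rangle\ge1/2$, so the instance is jointly realizable. By Hoeffding's inequality, the conditioning removes probability at most
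$$2\exp(-\mu^{-1/2}/128)\le2^{-N}.$$
The source is therefore within $2^{-N}$ of a distribution that does not depend on $s$.

To bound $\omega_1(1/25)$, write $x=(x_1,x')$. Let $f(x)=\operatorname{sign}(v_0+v_1x_1+\langle v,x'\rangle)$ have source loss at most $1/25$. Its loss on the unconditioned source is less than $3/64$. If $v=0$, this forces $f=y$ on $\mathcal E$.

Otherwise, put
$$\gamma=v_1-|v_0|,\qquad Y=R\langle v,\zeta\rangle/\rho,\qquad\varsigma=R\|v\|_2/\rho.$$
For unconditioned $\zeta$, the variable $Y$ is symmetric, with $\mathbb EY^2=\varsigma^2$ and $\mathbb EY^4\le3\varsigma^4$. By the Paley–Zygmund inequality, each of $Y>\varsigma/2$ and $Y<-\varsigma/2$ has probability at least $3/32$.

When $y=-\operatorname{sign}(v_0)$, the label times the score of $f$ equals $\gamma+yY$. Thus $\gamma\le\varsigma/2$ would force loss at least $3/64$. We conclude that $\gamma>\varsigma/2$.

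Any $2D$ bits of $\mathbf c$ are jointly uniform. Indeed, they miss some $a_i$ with $s_i$ odd, and this entry makes $c_0$ uniform given all the other entries of $a$. It follows that $\mathbb E\langle v,\phi(\mathbf c)\rangle^2=\|v\|_2^2$. Hence
$$\Pr_{\mathcal E}[f(x)\ne y]\le\Pr\big[R|\langle v,\phi(\mathbf c)\rangle|\ge\gamma\big]\le4\rho^2\le16\sqrt\mu.$$
Since $w_3$ predicts $y$ outside probability $\mu$, we obtain $\omega_1(1/25)\le17\sqrt\mu\le\Delta$.

### B.4 The reduction

Given an efficient learner, we build a distinguisher for Assumption 5.1. For each oracle sample, draw a fresh uniform $y$, add $q/2$ to the last entry if $y=-1$, and form $x$ as above.

With an LWE oracle, this produces samples from $\mathcal E$. These samples, their unlabeled inputs and the teacher $\operatorname{sign}(x_1)$ supply everything the learner sees in scenarios 1, 2, 4 and 5. In scenario 3, we also supply the unconditioned source. This changes the learner's view by at most $\mathrm{poly}(d)2^{-N}=o(1)$ in total variation.

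Run the learner within its time bound, using a constant classifier if it fails to return one. Form one fresh example, and accept if and only if
$$h(0,R\phi(\mathbf c))=y.$$
The point $(0,R\phi(\mathbf c))$ is a legal attack on $x$ in every $\ell_p$ norm. Since $\mathcal D_T$ is within $\mu$ of $\mathcal E$, the acceptance probability under LWE is at least
$$1-\mathbb E\,L_{\rm adv}(h;\mathcal D_T)-o(1).$$
With a uniform oracle, the fresh $y$ is independent of $(h,\mathbf c)$, so the acceptance probability is exactly $1/2$. The distinguisher runs in time $\mathrm{poly}(d)\le2^{N^\beta}$. Assumption 5.1 therefore implies $\mathbb E\,L_{\rm adv}(h;\mathcal D_T)\ge1/2-o(1)$.

Finally, consider unbounded learners. The adversarial loss class of halfspaces has VC dimension $O(d)$ (Cullina et al., 2018), so empirical adversarial loss minimization is accurate with $\mathrm{poly}(d)$ examples. In scenarios 1 and 5, applying it to the source gives target loss $o(1)$.

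In scenarios 2, 3 and 4, use the given teacher or a halfspace fitted to the source sample. It has clean target loss $o(1)$. Replacing the target labels by its pseudo-labels changes every classifier's adversarial loss by $o(1)$. Minimizing empirical adversarial loss on these pseudo-labels therefore gives target loss $o(1)$. ∎
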